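# Extrapolation of Distribution Overlap of Urn Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The dissimilarity probability is the chance that a ball from one urn has a color missed by $k$ draws from a second urn. Given $n$ draws from the second urn, it has an unbiased estimator only when $k\le n$, whereas the questions that motivate it concern much larger $k$. For $k\ge 3n$, and under a mild size condition, we determine the minimax error up to absolute constants, separately for each composition of the first urn. The error is essentially $D^{-n/k}$, where $D$ is the Hill number of order $k/(k-n)$ of the first urn, capped at the number of draws from it. Thus the diversity of one urn decides how far the other can be extrapolated. We deduce a necessary and sufficient condition for consistent estimation of the fraction of one finite urn that is absent from another. We then replace equality of colors by an arbitrary matching rule, such as sequence similarity, and show that one variational formula gives the minimax error of every rule within a factor of order $\log^2k$. For phylogenetic trees and bounded $k/n$ we find the exact order. This determines, on every tree, how accurately phylogenetic diversity and the two terms of unweighted UniFrac can be extrapolated to a greater sequencing depth.

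## Introduction

Microbial communities are often compared through the species that their samples fail to share. Whether such a species is really absent, or would turn up with deeper sequencing, is a question about samples that have not been taken.

Hampton and Lladser [1] formalized this question with the *dissimilarity probability* $\theta(k)$. They found its minimum variance unbiased estimator for $k$ up to the sample size, and proved that no unbiased estimator exists for larger $k$ or for the limit $\theta(\infty)$. Their motivation was to estimate this limit and to make the UniFrac distance [2] more reliable. Beyond the sample size, however, they could offer only two heuristics.

For a single population, extrapolation goes back to Good and Toulmin [3]. The number of species in $k$ draws can be predicted from $n$ draws until $k$ reaches the order $n\log n$ [4, 5]. Related results hold for support size [6] and for the union of several populations [7]. For a fixed ratio $k/n\ge2$, Polyanskiy and Wu [8] showed that the optimal error is $k\cdot n^{-n/k}$ up to logarithmic factors. Eriksson [9] sharpened their upper bound and allowed each draw to reveal a set of species of bounded size. A version with equally weighted independent coins has been studied under the name pass@$k$ [10, 11].

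These results give all species the same weight, and treat dependence between species, if at all, through a worst case. Dissimilarity instead weights each species by its abundance in another urn. UniFrac and phylogenetic diversity [12] weight the branches of a tree, whose counts are nested. Similarity between sequences is not even transitive. Maurer [13] studied the missing mass in metric spaces at the observed sample size, and Chao et al. [14] proposed extrapolation formulas for phylogenetic diversity. We are not aware of a characterization of the extrapolation error for a given weighting, tree or similarity relation.

This paper provides one. We treat two urns first, then arbitrary matching rules, and finally trees.

### Probabilistic Formulation and Inference Problem

Colors are nonnegative integers. We observe independent draws $X_1,\ldots,X_{n_x}$ from urn-$x$ and $Y_1,\ldots,Y_{n_y}$ from urn-$y$, whose distributions are $\mathbb P_x$ and $\mathbb P_y$. As in [1],
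$$\theta(k)=\sum_c\mathbb P_x(c)(1-\mathbb P_y(c))^k,\qquad \theta(\infty)=\mathbb P_x\{c:\mathbb P_y(c)=0\}.$$
The *profile* $p=(p_1\ge p_2\ge\cdots)$ lists the nonzero probabilities of urn-$x$. The label $0$ is reserved for a *blank* color that does not occur in urn-$x$.

By the *error* of an estimator we mean its root mean squared error. Let $R_2$ be the minimax error for $\theta(k)$ when urn-$x$ is any urn with profile $p$ and urn-$y$ is arbitrary.

More generally, a *matching rule* consists of a known measure $w$ on a space of *targets* and, for each target $i$, a set $A_i$ of colors that match it. The blank color matches nothing, and $S$ always denotes a finite set of non-blank colors. Put
$$f(S):=w\{i:A_i\cap S\ne\emptyset\},\qquad d_c(S):=f(S)-f(S\setminus\{c\}).$$
Thus $d_c(S)$ is the weight matched by $c$ and by no other member of $S$. We assume that these sets of targets are measurable and that $B:=\sup_cf(\{c\})$ is positive and finite. The expected weight matched by $k$ draws from urn-$y$ is
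$$\psi(k):=\int\big(1-(1-\mathbb P_y(A_i))^k\big)\,dw(i).$$
Let $R$ be the minimax error for $\psi(k)$ from $n_y$ draws, over all $\mathbb P_y$.

If $w=\mathbb P_x$ and $A_i=\{i\}$, then $\psi(k)=1-\theta(k)$. In this case $R\le R_2$, because $R$ treats urn-$x$ as known. If $w$ is length on a rooted tree and $A_i$ is the set of leaves below the point $i$, then $\psi(k)$ is the expected phylogenetic diversity. The blank color then stands for reads not placed on the tree.

## Results

Whenever $k$ is finite we assume that $k\ge3n_y$, and we write
$$\alpha:=\frac{n_y}{k},\qquad s:=\frac1{1-\alpha},\qquad \ell(q):=1+\alpha\log\frac1q,\qquad \varphi(q):=\frac{q^\alpha}{\sqrt{\ell(q)}},$$
with $\varphi(0):=0$. For a nonnegative vector $v$ with entries $v_1\ge v_2\ge\cdots$ in decreasing order, define
$$\|v\|_*:=\Bigg(\sum_j\bigg(\frac{v_j}{\sqrt{1+\alpha\log j}}\bigg)^{s}\Bigg)^{1/s}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise.

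Let $m_x$ be the least number of colors that together make up at least half of urn-$x$. Let $\hat p$ be the empirical distribution of the $x$-data.

**Theorem 1.** *(Minimax error for two urns.) Let*
$$\mathcal E:=\|p\|_*+\varphi(1/n_x).$$
*There is an estimator $\tilde\theta(k)$, requiring no knowledge of either urn, whose error is $\lesssim\mathcal E$ for every pair of urns. For an absolute constant $C$ and every $\eta>0$, it satisfies*
$$\mathbb P\Big(|\tilde\theta(k)-\theta(k)|>C\|\hat p\|_*/\sqrt\eta\Big)\le\eta,\qquad \mathbb E\|\hat p\|_*^2\lesssim\mathcal E^2. \tag{1}$$
*Conversely, $R_2\gtrsim\mathcal E$ for every profile with $m_x(1+\alpha\log m_x)\le k$.*

Let $D:=(\sum_jp_j^s)^{1/(1-s)}$ be the Hill number [15] of order $s=k/(k-n_y)$ of urn-$x$, and let $D':=\min\{D,n_x\}$. We will see that
$$\frac{(D')^{-n_y/k}}{\sqrt{1+\alpha\log D'}}\lesssim\mathcal E\le2\,(D')^{-n_y/k}. \tag{2}$$
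In particular, $\mathcal E\to0$ exactly when $k=o(n_y\log D')$.

The limit $\theta(\infty)$ cannot be estimated uniformly without a restriction on urn-$y$. The next theorem settles the problem under the usual restriction, which holds for any urn with at most $K$ balls.

**Theorem 2.** *(When dissimilarity can be estimated.) Let $K\to\infty$, and let $p$, $n_x$ and $n_y$ depend on $K$. Suppose that $n_x\to\infty$ and that $p$ has at most $K$ entries. Consider all urns-$x$ with profile $p$ and all urns-$y$ whose nonzero probabilities are at least $1/K$. The minimax error for $\theta(\infty)$ tends to zero if and only if*
$$\xi_K:=\frac{n_y}{K}\Big(1+\log\min\Big\{n_x,\frac1{\mathbb P_x(X_1)}\Big\}\Big)\longrightarrow\infty\quad\text{in probability.}$$

For a general matching rule, the counts of different targets may be strongly dependent. Nevertheless, the error is governed by the single quantity
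$$\Gamma:=\sup_Q\int\varphi(Q(A_i))\,dw(i),$$
where $Q$ ranges over the color distributions of urns with exactly $k$ balls.

**Theorem 3.** *(Arbitrary matching rules.) For every matching rule,*
$$\frac{\Gamma}{\log^2k}\lesssim R\lesssim\Gamma.$$

On trees the gap can be closed. Consider a finite rooted tree with positive branch lengths, whose leaves are the non-blank colors. The vector $d(S)=(d_c(S))_{c\in S}$ lists the terminal branch lengths of the subtree spanned by $S$ and the root. Define
$$\tau:=\max_{|S|\le k/\log k}\|d(S)\|_*.$$
Let $\psi_x$, $\psi_y$ and $\psi_{xy}$ be the expected lengths spanned by $k$ draws from urn-$x$, by $k$ draws from urn-$y$, and by both samples together. The expected length spanned by exactly one of the samples is $\upsilon:=2\psi_{xy}-\psi_x-\psi_y$. Thus $\upsilon$ and $\psi_{xy}$ are the expected numerator and denominator of unweighted UniFrac at depth $k$.

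**Theorem 4.** *(Phylogenetic diversity and UniFrac.) Suppose that $n_x=n_y$ and $\alpha\ge\alpha_0>0$. On every tree, the minimax error for each of $\psi_y$, $\psi_{xy}$ and $\upsilon$, over all pairs of urns, is $\asymp\tau$. The constants depend only on $\alpha_0$.*

Consequently, the ratio of the estimates of $\upsilon$ and $\psi_{xy}$, truncated to $[0,1]$, estimates $\upsilon/\psi_{xy}$ with error of order at most $\tau/\psi_{xy}$.

## Discussion

Theorem 1 shows that the familiar horizon $n\log n$ is a feature of equal weights. For dissimilarity, the logarithm is a Rényi entropy of urn-$x$, capped at $\log n_x$. Draws from urn-$x$ therefore extend the horizon for urn-$y$ until their number reaches about $D$. Unlike the heuristics in [1], the interval in (1) is valid for all urns. Its width is computed from the $x$-data alone.

To illustrate Theorem 2, let $n_x\ge K$ and $p_j\propto j^{-\beta}$ for $j\le K$. If $0\le\beta\le1$, then $\theta(\infty)$ can be estimated consistently exactly when $n_y\log K/K\to\infty$. A vanishing fraction of urn-$y$ is then enough. If $\beta>1$, the condition becomes $n_y/K\to\infty$.

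The SELEX application suggested in [1] gives an example without transitivity. Let $w$ be uniform on the RNA sequences of a given length, and let two sequences match when they lie within a given Hamming distance. Let $v$ be the fraction of sequences in a Hamming ball. Since $\varphi(q)\le\varphi(v)(1+q/v)$, we have $\Gamma\le2\varphi(v)$. On the other hand, $\lfloor1/v\rfloor$ random sequences match an expected weight of at least $1/(2e)$ exactly once. Lemma 12 below, with $\delta_c=v$, then gives $R\asymp\varphi(v)$ whenever $k\ge\ell(v)/v$.

Theorem 4 contains the classical species problem as a star with many unit branches. For a fixed ratio $k/n_y\ge3$, the minimax error for the expected number of species is therefore of order $k^{1-\alpha}(\log k)^{\alpha-3/2}$. The power of the logarithm was left undetermined in [8, 9].

Theorem 4 also shows that one logarithm in Theorem 3 is necessary. Fix $\alpha$, and take a complete binary tree of depth $\lfloor\log_2k\rfloor$ whose branches at level $j$ have length $2^{-j}/\varphi(2^{-j})$. An urn containing every leaf gives $\Gamma\gtrsim\log k$. Terminal branches starting at levels $j_c$ satisfy $\sum_c2^{-j_c}\le1$ and $d_c(S)\varphi(q)\lesssim2^{-j_c}+q$. Hence $\tau\lesssim1$, by Lemma 5(b) below.

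We have not treated the short range $n_y<k<3n_y$ or optimized any constant. Our lower bounds are worst cases over urn-$y$, so a particular urn-$y$ may be easier. The exact order of $R$ for a general matching rule remains open.

## Materials and Methods

The upper bounds rest on the function $z\mapsto e^{-\lambda/z}$. It is bounded on the line $\Re z=0$. On the line $\Re z=1/2$ it has the bounded unbiased estimator $(1-1/z)^N$, where $N$ is Poisson with mean $\lambda$. The value we need, near $z=\alpha$, lies between these lines. Complex interpolation has been used in related problems [8, 9, 16, 17], and the priors in Lemma 10 adapt the extremal functions of [8, 17].

Here each target receives its own analytic weight, as in Thorin's proof of the Riesz–Thorin theorem. For a general rule the weights come from an extremal urn, and for a tree they come from heights. The lower bounds compare two product priors, as in [6, 8]. Because $f$ is monotone, targets matched by several colors cannot cancel the effect of targets matched by only one.

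Differentiation gives
$$\alpha\le q\varphi'(q)/\varphi(q)\le3\alpha/2\le1/2. \tag{3}$$
Hence $\varphi$ is increasing, $\varphi(q)/\sqrt q$ is non-increasing, and $\varphi(q)\ge q^{3\alpha/2}\ge\sqrt q$. We begin with two deterministic lemmas.

**Lemma 5.** *(a) If $q_j\ge0$ and $\sum_jq_j\le1$, then $\sum_jv_j\varphi(q_j)\le\|v\|_*$.*

*(b) If $v$ has $m$ entries, there are $\delta_j\ge1/(4m^2)$ with $\sum_j\delta_j\le1$ and $\sum_jv_j\varphi(\delta_j)\ge\|v\|_*/3$.*

*Proof.* By rearrangement, we may take both $v$ and $q$ to be decreasing. Then $q_j\le1/j$, and (a) follows from Hölder's inequality. For (b), put $\tilde v_j:=v_j/\sqrt{\ell(1/j)}$ and
$$\delta_j:=\tfrac14\big((\tilde v_j/\|v\|_*)^s+j^{-2}\big).$$
Then $\ell(\delta_j)\le2\ell(1/j)$ and $\delta_j^\alpha\ge4^{-1/3}(\tilde v_j/\|v\|_*)^{s-1}$. Summing proves the claim. ∎

**Lemma 6.** *Let $\Lambda:=\sup_{1\le|S|\le k}f(S)\varphi(1/|S|)$. Then $B\le\Lambda\le2\Gamma$ and $\Gamma\le5\ell(1/k)\Lambda$. Moreover, some $S$ with $1\le|S|\le k$ satisfies*
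$$\varphi(1/|S|)\sum_{c\in S}d_c(S)\ge\alpha\Lambda/2.$$

*Proof.* Singletons give $B\le\Lambda$. An urn with at least $\lfloor k/|S|\rfloor$ balls of each color in $S$ gives $\Lambda\le2\Gamma$.

Let $Q$ be an urn with $k$ balls, and put $W(u):=w\{i:Q(A_i)\ge u\}$ for $1/k\le u\le1$. A sample of size $\lceil1/u\rceil$ from $Q$ matches each of these targets with probability at least $1-1/e$. Thus $W(u)\le3\Lambda/\varphi(u)$, and
$$\int\varphi(Q(A_i))\,dw=\varphi(1/k)W(1/k)+\int_{1/k}^1W\,d\varphi\le3\Lambda\Big(1+\log\frac1{\varphi(1/k)}\Big)\le5\ell(1/k)\Lambda.$$

Finally, choose a nonempty $S$ of least size $m$ with $f(S)\varphi(1/m)\ge\Lambda/2$. Minimality and (3) give $f(S\setminus\{c\})\le(1-1/m)^\alpha f(S)$. Hence $d_c(S)\ge\alpha f(S)/m$ for each $c\in S$. ∎

We now construct the estimator. For $k<200$ we take $\tilde\psi(k):=0$, whose error is at most $\Lambda/\varphi(1/k)\le15\Lambda$. In Lemmas 7–9 we assume that $k\ge200$ and put
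$$\epsilon:=3\sqrt{\log k/k},\qquad a:=(1-\epsilon)\alpha.$$
Then $\alpha/2\le a\le\alpha$, and $r^a\lesssim r^\alpha$ for $1/k\le r\le1$. For such $r$, set $L:=1+\log(1/r)$ and
$$\kappa(z):=\frac1{z-a}\cdot\frac{16az^3}{(z+a)^4}\cdot\frac{(1-2z)(1+2a)}{(1+2z)(1-2a)}.$$
For real $\lambda\ge0$ and integer $j\ge0$, define
$$I_0(\lambda):=\frac1{2\pi \mathrm i}\int_{\Re z=0}e^{L(z-a)}e^{-\lambda/z}\kappa(z)\,dz,\qquad I_1(j):=\frac1{2\pi \mathrm i}\int_{\Re z=1/2}e^{L(z-a)}\Big(1-\frac1z\Big)^j\kappa(z)\,dz.$$
Both lines are oriented upward, and both integrals are real. Let $g_r(0):=0$ and $g_r(j):=1-I_1(j)$ for $j\ge1$.

We use van der Corput's lemma [18, Chapter VIII]. Suppose that $\phi$ is real and smooth on an interval, and that $|\phi^{(j)}|\ge\mu$ there, where either $j=2$, or $j=1$ and $\phi'$ is monotone. Then $|\int e^{\mathrm i\phi}G|\lesssim\mu^{-1/j}(\sup|G|+\int|G'|)$.

**Lemma 7.** *Let $N$ be Poisson with mean $au$, and let $\operatorname{bias}:=\mathbb Eg_r(N)-(1-e^{-u})$.*

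*(a) We have $|g_r|\lesssim\varphi(r)/\sqrt r$ and*
$$|\operatorname{bias}|\lesssim\varphi(r)\min\{1,u\},\qquad \mathbb V(g_r(N))\lesssim\frac{\varphi(r)^2}{r}\min\{1,u\}.$$

*(b) If $\alpha\ge\alpha_0$ and $y:=u/\ell(r)$, then, with constants depending on $\alpha_0$,*
$$|\operatorname{bias}|\lesssim\varphi(r)\min\{y,y^{-1/2}\},\qquad \mathbb V(g_r(N))\lesssim\frac{\varphi(r)^2}{r}\min\{y,y^{-1}\}.$$

*Proof.* Put $\lambda:=au$. On $\Re z=1/2$ we have $|1-1/z|=1$ and $\mathbb E(1-1/z)^N=e^{-\lambda/z}$. In the strip between the two lines, $|e^{-\lambda/z}|\le1$. The function $\kappa$ vanishes at $0$ and is $O(|z|^{-2})$ at infinity. Its only pole in the strip is at $a$, with residue $1$. The residue theorem gives $\mathbb EI_1(N)=e^{-u}+I_0(\lambda)$, and in particular $I_1(0)=1+I_0(0)$. Therefore
$$g_r(N)=1-I_1(N)+I_0(0)[\![N=0]\!],\qquad \operatorname{bias}=I_0(0)e^{-\lambda}-I_0(\lambda), \tag{4}$$
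where $[\![\cdot]\!]$ denotes an indicator.

We estimate $I_0(\lambda)$, $aI_0'(\lambda)$ and, for integer $\lambda$, $\sqrt r\,I_1(\lambda)$. Write $v=\Im z$. Each of the three is a factor of size $\lesssim r^a$ times an integral $\int e^{\mathrm i\phi(v)}G(v)\,dv$. On both lines,
$$\phi'=L-\lambda/|z|^2,\qquad \phi''=2\lambda v/|z|^4.$$
Split the line into blocks $V\le|v|\le2V$, with $V$ an integer power of $2$. On a block, $|G|\lesssim G_V$, where in the three cases
$$G_V=\frac{aV^3}{(a+V)^5},\qquad \frac{a^2V^2}{(a+V)^5},\qquad \frac{aV}{(1+V)^3}.$$
All zeros and poles of $\kappa$ are real, so $|G'|\lesssim|G|/V$.

Let $\zeta\ge V$ be the least value of $|z|$ on the block. Call the block *stationary* if $L/2\le\lambda/\zeta^2\le8L$. On stationary blocks $|\phi''|\gtrsim LV/\zeta^2$, and on the others $|\phi'|\gtrsim L+\lambda/\zeta^2$. The contribution of a block is therefore of order at most
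$$\frac{G_V\,\zeta}{\sqrt{LV}}\quad\text{if stationary},\qquad G_V\min\Big\{V,\frac1{L+\lambda/\zeta^2}\Big\}\quad\text{otherwise}. \tag{5}$$
The second expression never exceeds the first. In all three cases the first sums over $V$ to $\lesssim(aL)^{-1/2}$, and also $\sum_VVG_V\lesssim1$. Hence
$$|I_0(\lambda)|+a|I_0'(\lambda)|+\sqrt r\,|I_1(j)|\lesssim\varphi(r). \tag{6}$$
Part (a) follows from (4), (6) and $\mathbb P(N\ge1)\le\min\{1,u\}$.

For (b), we have $a\asymp1$ and $L\asymp\ell(r)$. We claim that
$$|I_0(\lambda)|,\ \sqrt r\,|I_1(\lambda)|\lesssim\varphi(r)\min\Big\{\frac{1+\lambda}L,\frac L{1+\lambda}\Big\}^{1/2}, \tag{7}$$
$$|I_0(\lambda)|+|I_0'(\lambda)|\lesssim\varphi(r)\,\frac{1+\lambda}L. \tag{8}$$

For the integrals in (7), $G_V\lesssim\min\{V,V^{-2}\}$. By (5), the non-stationary blocks contribute $\lesssim\min\{L^{-1},(L\lambda)^{-1/2}\}$. On both lines, $\sum_VG_V\zeta V^{-1/2}\max\{\zeta,1/\zeta\}\lesssim1$. Stationary blocks have $\zeta^2\asymp\lambda/L$, so they contribute $\lesssim L^{-1/2}\min\{\lambda/L,L/\lambda\}^{1/2}$. This proves (7).

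In (8) we may assume, by (6), that $1+\lambda\le L$. Choose a power of two $V_1$ with $2\le V_1\sqrt{L/(1+\lambda)}<4$. Rotate the half-lines $|v|\ge V_1$ to the rays $\pm\mathrm iV_1+t(-1\pm\mathrm i)$, $t\ge0$. No pole is crossed, and in the swept region
$$|e^{Lz-\lambda/z}|=e^{(L-\lambda/|z|^2)\Re z}\le e^{3L\Re z/4},\qquad |\kappa(z)|+|\kappa(z)/z|\lesssim|z|^2.$$
The rays thus contribute $\lesssim V_1^2/L$. By (5), the blocks with $V<V_1$ contribute $\lesssim V_1^2/\sqrt L$. This proves (8).

By (4) and (8), $|\operatorname{bias}|\lesssim\varphi(r)\lambda/L$, where the derivative bound is used for $\lambda\le1$. By (4) and (7), $|\operatorname{bias}|\lesssim\varphi(r)\sqrt{L/\lambda}$. Since $\mathbb E(1+N)^{-1}\le1/\lambda$, the bound (7) also gives
$$r\,\mathbb E\big(I_1(N)-I_1(0)\big)^2\lesssim\varphi(r)^2\lambda/L,\qquad r\,\mathbb EI_1(N)^2\lesssim\varphi(r)^2L/\lambda.$$
The indicator term in (4) has variance $\lesssim\varphi(r)^2\lambda e^{-\lambda}/L$. This proves (b). ∎

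Let $\nu$ be a finite measure on the colors, and let $Z_c$ be independent Poisson variables with means $a\nu(c)$. Given a measurable choice of $r_i\in[1/k,1]$, put
$$F_i:=g_{r_i}\Big(\sum_{c\in A_i}Z_c\Big),\qquad T:=\int F_i\,dw(i),\qquad \Psi(\nu):=\int\big(1-e^{-\nu(A_i)}\big)\,dw(i).$$
We have $\int|F_i|\,dw\lesssim\sqrt k\,B\sum_cZ_c$, which justifies the exchanges of integrals below. The next lemma is a form of the variance drop inequality of Madiman and Barron [19].

**Lemma 8.** *If $b_i>0$ and $\int_{\{i:c\in A_i\}}b_i\,dw\le G$ for every color $c$, then $\mathbb V(T)\le G\int\mathbb V(F_i)/b_i\,dw$.*

*Proof.* Let $\nabla_c$ denote the martingale difference produced by revealing $Z_c$ after $Z_0,\ldots,Z_{c-1}$. It annihilates $F_i$ unless $c\in A_i$. By the Cauchy–Schwarz inequality, $(\nabla_cT)^2\le G\int(\nabla_cF_i)^2/b_i\,dw$. Take expectations and sum over $c$. ∎

To apply $T$ to the data, take an independent Poisson variable $N'$ with mean $ak$. If $N'\le n_y$, compute $T$ from the color counts of $Y_1,\ldots,Y_{N'}$. Otherwise return $0$. Let $\tilde\psi(k)$ be the average of the result over $N'$.

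**Lemma 9.** *The error of $\tilde\psi(k)$ is at most $\|T-\Psi(\nu)\|_{L^2}+B+\Lambda k^{-3\alpha/4}$, where $\nu=k\mathbb P_y$.*

*Proof.* Since $0\le e^{-kq}-(1-q)^k\le kq^2e^{-kq}\le q$, we have
$$|\psi(k)-\Psi(k\mathbb P_y)|\le\int\mathbb P_y(A_i)\,dw\le B. \tag{9}$$
Chernoff's bound gives $\mathbb P(N'>n_y)\le e^{-n_y\epsilon^2/2}=k^{-9\alpha/2}$. On that event the estimate is off by $\psi(k)\le\Lambda k^{3\alpha/2}$. Averaging over $N'$ cannot increase the error. ∎

We turn to the lower bounds. Write $\operatorname{Hel}^2(P,P'):=\sum(\sqrt P-\sqrt{P'})^2$. This quantity is subadditive over products, and the two error probabilities of any test between $P$ and $P'$ add up to at least $1-\operatorname{Hel}(P,P')$ [20].

**Lemma 10.** *For $0<\beta\le1$ and $0<\delta\le1$, there are laws $\pi_+$ and $\pi_-$ of a nonnegative variable $U$, with equal means, such that*
$$\mathbb E_\pm U^2\lesssim(1+\beta\log(1/\delta))^2,\qquad \mathbb E_+e^{-U}-\mathbb E_-e^{-U}\gtrsim\frac{\delta^\beta}{\sqrt{1+\beta\log(1/\delta)}}.$$
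*The corresponding laws $P_\pm$ of a Poisson variable with mean $\beta U$ satisfy $\operatorname{Hel}^2(P_+,P_-)\le\delta/8$.*

*Proof.* Let $b:=b_0+\beta\log(1/\delta)$, where $b_0\ge2$ is an absolute constant fixed below, and let $F(z):=e^{-b/z}z^6/(1+z)^7$. For $\Re z>0$ and $0\le j\le3$,
$$|F^{(j)}(z)|\lesssim b^j|e^{-b/z}|/|1+z|. \tag{10}$$
By the Paley–Wiener and Plancherel theorems, $F$ is the Laplace transform of a real function $h$ on $(0,\infty)$ with $\|u^jh\|_2\lesssim b^j$ for $j\le3$. The Cauchy–Schwarz inequality gives
$$\int(1+u/b)^2|h(u)|\,du\le J:=C\sqrt b$$
for an absolute constant $C$. Letting $z\downarrow0$ in $F$ and $F'$ shows that $\int h=\int uh=0$.

Let $V$ have density $(5/b)(1+v/b)^{-6}$ on $(0,\infty)$. Let $\pi_0$ be the law of a variable equal to $V/\beta$ with probability $\beta^2$ and to $0$ otherwise. With $h_\pm$ the positive and negative parts of $h$, define
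$$\pi_\pm:=\frac{h_\pm(u)\,du}{J}+\Big(1-\frac{\|h\|_1}{2J}\Big)\pi_0.$$
These probability measures have equal means and second moments $\lesssim b^2$. Their expectations of $e^{-U}$ differ by $F(1)/J=2^{-7}e^{-b}/J$.

The numbers $t_j:=J(P_+(j)-P_-(j))$ have generating function $F(\beta(1-z))$. On the unit disk, $\Re\frac1{1-z}\ge\frac12$. Parseval's identity and (10) therefore give
$$\sum_j(1+j/b)^6t_j^2\lesssim e^{-b/\beta}.$$
Jensen's inequality for the gamma density $e^{-v}v^j/j!$ gives
$$P_+(j)+P_-(j)\ge\frac{5\beta^2}{b}\Big(1+\frac{j+1}b\Big)^{-6}.$$
Consequently,
$$\operatorname{Hel}^2(P_+,P_-)\le\sum_j\frac{(P_+(j)-P_-(j))^2}{P_+(j)+P_-(j)}\lesssim\beta^{-2}e^{-b/\beta}\le e^{-b_0}\delta.$$
The implied constant does not depend on $b_0$, so a large $b_0$ completes the proof. ∎

The next lemma will absorb the fluctuations of $\psi(k)$ under these priors.

**Lemma 11.** *Let $\sigma:=\sup_{|S|\le k}\|d(S)\|_2$. Then $B\le\sigma\lesssim R$.*

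*Proof.* Singletons give $B\le\sigma$. Fix $S$ with $|S|\le k$ and $d(S)\neq0$, and put $e_c:=d_c(S)/\|d(S)\|_2$. Compare the urn that gives each $c\in S$ probability $1/(4k)$ with the urn that gives it probability $(1+e_c)/(4k)$. In both, the remaining mass is blank.

The $\chi^2$-divergence of the second urn from the first is at most $1/(3k)$, so $\operatorname{Hel}^2\le1/9$ for $n_y$ draws. Every target is at least as likely to be matched under the second urn. Hence the two values of $\psi(k)$ differ by at least
$$\sum_cd_c(S)\,\frac{e_c}{4}\Big(1-\frac1{2k}\Big)^{k-1}\ge\frac{\|d(S)\|_2}{8}.$$
The testing bound finishes the proof. ∎

**Lemma 12.** *Let $|S|=m\le k$, and let $\delta_c\in[\delta_*,1]$ for $c\in S$, where $\delta_*\ge1/(4k^2)$. Put*
$$\Delta_0:=\min\Big\{1,\frac{k}{m\,\ell(\delta_*)}\Big\}\sum_{c\in S}d_c(S)\varphi(\delta_c).$$

*(a) If $\sum_c\delta_c\le1$, then $R\gtrsim\Delta_0$.*

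*(b) In the two-urn problem, if every $\delta_c$ equals $1/n_x$, then $R_2\gtrsim\Delta_0$.*

*Proof.* Since $\Delta_0\le\sqrt k\,\sigma$, Lemma 11 lets us assume that $k$ exceeds any given absolute constant. Apply Lemma 10 with $\beta:=\alpha+1/\log k$ and each $\delta_c$. This yields priors $\pi_\pm^c$ whose expectations of $e^{-U}$ differ by $\gtrsim\varphi(\delta_c)$. Their second moments are at most $\mu^2$, where $1\le\mu\lesssim\ell(\delta_*)\lesssim\log k$.

Let $S'$ consist of the $m':=\min\{m,\lfloor k/(4\mu)\rfloor\}$ colors with the largest terms $d_c(S)\varphi(\delta_c)$. These terms add up to $\gtrsim\Delta_0$.

*The two hypotheses.* We define a random measure $\nu$. Under hypothesis $\pm$, draw $\nu(c)$ from $\pi_\pm^c$, independently for $c\in S'$.

In case (b), we also pair each color of urn-$x$ with a decoy color absent from urn-$x$. Independent fair coins decide which of the two labels in each pair is the decoy. For $c\in S'$, the decoy of $c$ receives an independent mass drawn from $\pi_\mp^c$.

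Other non-blank colors receive no mass. The blank color receives the deterministic mass that makes the expectation of the total mass $|\nu|$ equal to $k$. This blank mass is the same under both hypotheses and is at least $k/2$. Set $\mathbb P_y:=\nu/|\nu|$, and note that $\mathbb V(|\nu|)\le2m'\mu^2$.

*The parameters are separated.* The mean of $\Psi(\nu)$ is
$$\int\Big(1-\prod_{c\in A_i\cap S'}\mathbb E_\pm e^{-\nu(c)}\Big)\,dw(i).$$
Every integrand is at least as large under $-$ as under $+$. Keeping only the targets matched by exactly one member of $S$, we find that the two means differ by some $\Delta\gtrsim\Delta_0$.

We claim that, under either hypothesis,
$$\|\psi(k)-\mathbb E_\pm\Psi(\nu)\|_{L^2}\le3\sigma. \tag{11}$$
First, $\Psi(\nu)=\mathbb E(f(\mathbf S)\mid\nu)$, where $\mathbf S$ contains each $c\in S'$ independently with probability $1-e^{-\nu(c)}$. These inclusions are also unconditionally independent. The Efron–Stein inequality [21] thus gives $\mathbb V(\Psi(\nu))\le\mathbb E\|d(\mathbf S)\|_2^2\le\sigma^2$.

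Second, $t\frac d{dt}\Psi(t\nu)$ is the expected weight matched by exactly one point of a Poisson sample with intensity $t\nu$. Such a sample has at most $2m'\le k$ non-blank colors, so this weight is at most $\sqrt{2m'}\,\sigma$. Since $|\log(k/|\nu|)|\le2\big||\nu|-k\big|/k$, we obtain
$$\|\Psi(k\mathbb P_y)-\Psi(\nu)\|_{L^2}\le4m'\mu\sigma/k\le\sigma.$$
Together with (9), these bounds prove (11).

*The data are not separated.* Observe Poisson counts with means $\beta\nu(c)$, independent given $\nu$. In case (a), the two joint laws satisfy $\operatorname{Hel}^2\le1/8$.

In case (b), condition on the $x$-data, whose law is the same under both hypotheses. These data reveal the coins of at most $n_x$ pairs. The counts of any unrevealed pair from $S'$ have law $\frac12(P_+\otimes P_-+P_-\otimes P_+)$ under both hypotheses. Each revealed pair contributes at most $1/(4n_x)$ to $\operatorname{Hel}^2$. In both cases, therefore, the error probabilities of any test add up to at least $1/2$.

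The total count has mean $n_y+k/\log k$ and variance $\lesssim k\log k$. For large $k$ it is at least $n_y$ with probability at least $7/8$. Listing the observed balls in random order then supplies $n_y$ independent draws from $\mathbb P_y$.

Given an estimator with worst-case error $R'$, choose the hypothesis whose mean $\mathbb E_\pm\Psi(\nu)$ is nearer to the estimate of $\psi(k)$. By (11), each error probability is at most $4(R'+3\sigma)^2/\Delta^2+1/8$. Hence $R'+3\sigma\ge\Delta/6$. Since $\sigma\lesssim R'$ by Lemma 11, the result follows. ∎

**Proof of Theorem 3.** For an urn with $k$ balls, let $M_i$ be the number of balls that match target $i$, and define
$$\Phi:=\int\sum_{j=1}^{M_i}\frac{\varphi(j/k)}{j/k}\,dw(i)\le k^2B.$$
Choose an urn for which $\Phi$ is within $\Gamma$ of its supremum, and set $r_i:=\min\{1,(1+M_i)/k\}$.

We use an exchange argument familiar from proportional approval voting [22]. Removing a uniformly chosen ball lowers $\Phi$ on average by $\int\varphi(M_i/k)\,dw\le\Gamma$. Remove a ball that lowers it by at most $\Gamma$, and insert a ball of any color $c$. Because $\varphi(q)/q$ is decreasing, the insertion raises $\Phi$ by at least the integral below. Near-maximality gives
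$$\int_{\{i:c\in A_i\}}\frac{\varphi(r_i)}{r_i}\,dw\le2\Gamma\quad\text{for every color }c. \tag{12}$$

Let $u_i:=k\mathbb P_y(A_i)$, so that $r_i\min\{1,u_i\}\le\mathbb P_y(A_i)+M_i/k$. Averaging (12) over urn-$y$ and over the chosen urn gives
$$\int\varphi(r_i)\min\{1,u_i\}\,dw\le4\Gamma.$$
By Lemma 7(a), the bias of $T$ is $\lesssim\Gamma$. By Lemma 8 with $b_i=\varphi(r_i)/r_i$, its variance is $\lesssim\Gamma^2$. Lemmas 6 and 9 now give $R\lesssim\Gamma$.

For the lower bound, apply Lemma 12(a) to the set of Lemma 6, with $\delta_c=1/|S|$. This gives
$$R\gtrsim\frac{\alpha\Lambda}{\ell(1/k)}\gtrsim\frac{\alpha\Gamma}{(1+\alpha\log k)^2},$$
which suffices if $\alpha\log k\ge1$ or if $k$ is bounded. Otherwise, increase $n_y$ to $\lceil k/\log k\rceil$. This cannot increase $R$. The new $\varphi$ is at least $e^{-3}$ on $[1/k,1]$, so $\Gamma$ loses at most a constant factor, and the previous case applies. ∎

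**Proof of Theorem 1.** Let $\tilde\theta(k):=1-\tilde\psi(k)$, where $\tilde\psi(k)$ is the estimator of Theorem 3 for $w=\hat p$ and $A_i=\{i\}$. Given the $x$-data, it estimates
$$\theta':=\frac1{n_x}\sum_{j=1}^{n_x}(1-\mathbb P_y(X_j))^k$$
with error $\lesssim\|\hat p\|_*$, by Lemma 5(a). That lemma also gives $\|\hat p\|_*\ge\varphi(1/n_x)\ge n_x^{-1/2}$. Since $\mathbb E(\theta'-\theta(k))^2\le1/n_x$, the ratio $(\tilde\theta(k)-\theta(k))/\|\hat p\|_*$ has bounded second moment. This proves the first part of (1).

By (3), $\varphi(q)\le\varphi(1/n_x)(1+\sqrt{n_xq})$. Lemma 5 and the Cauchy–Schwarz inequality then yield
$$\tfrac13\|\hat p\|_*\le\|p\|_*+\varphi(1/n_x)\big(2+\sqrt{n_x}\,\|\hat p-\mathbb P_x\|_2\big).$$
As $\mathbb E\|\hat p-\mathbb P_x\|_2^2\le1/n_x$, the second part of (1) and the upper bound follow.

For the converse, let $v:=(p_1,\ldots,p_{m_x})$. The sequence $p_j^{s-1}\ell(1/j)^{-s/2}$ is non-increasing, and $v$ holds at least half of the mass. Hence $\|p\|_*^s\le2\|v\|_*^s$. Lemmas 5(b) and 12(a), with the assumption on $m_x$, give $R_2\gtrsim\|p\|_*$.

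If $n_x\ge m_x$, then $\varphi(1/n_x)\le\varphi(1/m_x)\le2\|p\|_*$ by Lemma 5(a), and we are done. If $n_x<m_x$, then Lemma 12(b), applied to the same colors, gives $R_2\gtrsim\varphi(1/n_x)$. ∎

**Proof of equation (2).** The upper bound follows from $\|p\|_*\le\|p\|_s=D^{-\alpha}$. Since $p_j\le1/j$, the entries with $j>2^{1/\alpha}D$ have $s$-norm at most $D^{-\alpha}/2$. The remaining entries have $1+\alpha\log j\le2\ell(1/D)$. Hence $\|p\|_*\gtrsim\varphi(1/D)$, which gives the lower bound. ∎

**Proof of Theorem 2.** We may pass to subsequences throughout. Suppose first that $\xi_K\to\infty$ in probability. If $n_y/K\to\infty$, use the fraction of $x$-draws whose color is missing from the $y$-data. Its error is at most $n_x^{-1/2}+e^{-n_y/(2K)}$.

If instead $n_y/K\le b$, fix an integer $t\ge3b$ and take $k=tK$. Then $0\le\theta(k)-\theta(\infty)\le e^{-t}$. Moreover, $\alpha\log\min\{n_x,1/\mathbb P_x(X_1)\}\to\infty$ in probability. It follows that $n_x^{-\alpha}\to0$ and $\|p\|_*^s\le\mathbb E\,\mathbb P_x(X_1)^\alpha\to0$. By Theorem 1, the limiting minimax error is at most $e^{-t}$, and $t$ is arbitrary.

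Conversely, suppose that $\mathbb P(\xi_K\le b)\ge\eta>0$, so that $n_y\le bK$. If $p_1$ stays away from zero, compare an entirely blank urn-$y$ with one that moves mass $1/K$ to the commonest color of urn-$x$. The values of $\theta(\infty)$ differ by $p_1$, yet both urns give an entirely blank sample with probability at least $4^{-b}$. The minimax error therefore stays away from zero.

It remains to treat $p_1\to0$. This forces $n_y/K\to0$, and we take $k=K$. Let $S$ be the set of colors with $\mathbb P_x(c)\ge e^{-b/\alpha}$.

- If $\mathbb P_x(S)\ge\eta$, apply Lemma 12(a) to $S$ with $\delta_c=1/|S|$.
- Otherwise $n_x\le e^{b/\alpha}$. Take all $m$ colors of urn-$x$. Apply Lemma 12(a) with $\delta_c=1/m$ if $m\le n_x$, and Lemma 12(b) if $m>n_x$.

In each case $\ell(\delta_c)\le1+b$, so $R_2$ is bounded below in terms of $b$ and $\eta$.

Now form a random urn from $K$ independent draws of an arbitrary urn-$y$. Drawing $n_y$ times from it involves at most $n_y$ of its balls, so these draws can be simulated from the $y$-data. Its value of $\theta(\infty)$ has mean $\theta(K)$. The events that distinct colors are missed are negatively correlated, so the variance is at most $\sum_jp_j^2\le p_1$. Hence the minimax error for $\theta(\infty)$ is at least $R_2-\sqrt{p_1}$, which stays away from zero. ∎

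**Proof of Theorem 4.** Constants may now depend on $\alpha_0$. Lemmas 5(b) and 12(a), applied to a set attaining $\tau$, give the lower bound for $\psi_y$. If urn-$x$ is allowed to hold only unplaced reads, then $\psi_{xy}=\upsilon=\psi_y$, so the same bound holds for the other two quantities.

For the upper bound, put $k_*:=\lfloor k/\log k\rfloor$. Let $H(i)$ be the greatest distance from the point $i$ to a leaf below it, and note that $H(i)\le B\le\tau$. We ignore the vertices, which have zero length. Define $\rho_i\in(0,1]$ and $r_i$ by
$$H(i)\varphi(\rho_i)=\tau\rho_i,\qquad r_i:=\max\{\rho_i,1/k_*\}.$$
Both $H$ and $\rho$ decrease away from the root.

Call points *unrelated* if their sets of leaves are pairwise disjoint. Any family of at most $k_*$ unrelated points satisfies
$$\Sigma:=\sum_i\rho_i\le1. \tag{13}$$
To see this, choose a farthest leaf below each point. The terminal branch of the leaf chosen for $i$ has length at least $H(i)$. If $\Sigma>1$, then Lemma 5(a) and (3) would give $\tau\ge\sum_iH(i)\varphi(\rho_i/\Sigma)\ge\tau\sqrt\Sigma$, a contradiction.

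Call $i$ *high* if $\rho_i>1/k_*$, and *low* otherwise. By (13), no $k_*$ high points are unrelated. Thus (13) holds for every unrelated family of high points.

Let $|\nu|\le2k$ and $y_i:=\nu(A_i)/\ell(r_i)$. We show that
$$\|T-\Psi(\nu)\|_{L^2}\lesssim\tau. \tag{14}$$

*Low points.* The low points above any one leaf have total length at most $H_*:=\tau/(k_*\varphi(1/k_*))$. Since $\ell(1/k_*)\asymp\log k$, this gives $\int_{\rm low}y_i\,dw\lesssim k_*H_*$. By Lemma 7(b), their total bias is $\lesssim\varphi(1/k_*)k_*H_*=\tau$. By Lemma 8 with $b_i=1$, the variance of their contribution is
$$\lesssim H_*\cdot k_*\varphi(1/k_*)^2\cdot k_*H_*=\tau^2.$$

*High points.* Points with $y_i=0$ cause no error. For each integer $j$, let $E_j$ be the set of high points with $2^j\le y_i<2^{j+1}$. If $i$ lies above two unrelated points $i'$ and $i''$, then $y_i\ge y_{i'}+y_{i''}$, so the three cannot all belong to $E_j$. Therefore $E_j$ splits into finitely many chains, each contained in a path from the root, and points of different chains are unrelated. In particular, different chains contribute independently to $T$.

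Let $H_\gamma$ and $\rho_\gamma$ be the suprema of $H$ and $\rho$ on a chain $\gamma$. By (13), $\sum_\gamma\rho_\gamma\le1$. Along a downward path, $H$ falls by at least the distance traveled. Hence
$$\int_\gamma\varphi(\rho_i)\,dw\le H_\gamma\varphi(\rho_\gamma)=\tau\rho_\gamma,$$
$$\int_\gamma\frac{\varphi(\rho_i)}{\sqrt{\rho_i}}\,dw=\int_\gamma\sqrt{\frac{\tau\varphi(\rho_i)}{H(i)}}\,dw\le2\sqrt{\tau\varphi(\rho_\gamma)H_\gamma}=2\tau\sqrt{\rho_\gamma}.$$
Apply Lemma 7(b), using Minkowski's inequality within each chain and independence between chains. The bias and the standard deviation contributed by $E_j$ are both $\lesssim2^{-|j|/2}\tau$. Summing over $j$ proves (14).

Splitting the set of Lemma 6 into $\lesssim\log k$ parts of size at most $k_*$ can only increase each $d_c$. By Lemma 5(a), it follows that $\Lambda\lesssim\tau\log k$. This settles the case $k<200$. For $k\ge200$, Lemma 9 and (14) show that $\psi_x$ and $\psi_y$ can be estimated with error $\lesssim\tau$.

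For $\psi_{xy}$, take independent Poisson subsamples of the two data sets and pool them, so that $\nu=k(\mathbb P_x+\mathbb P_y)$. The proof of Lemma 9 applies, with the bound in (9), the failure probability and the bound on the parameter each doubled. Thus $\psi_{xy}$, and hence $\upsilon$, can be estimated with error $\lesssim\tau$. ∎

## References

1. Hampton J, Lladser ME (2012) Estimation of distribution overlap of urn models. PLoS ONE 7: e42368. arXiv:1302.1916.
2. Lozupone C, Knight R (2005) UniFrac: a new phylogenetic method for comparing microbial communities. Appl Environ Microbiol 71: 8228–8235.
3. Good IJ, Toulmin GH (1956) The number of new species, and the increase in population coverage, when a sample is increased. Biometrika 43: 45–63.
4. Orlitsky A, Suresh AT, Wu Y (2016) Optimal prediction of the number of unseen species. Proc Natl Acad Sci USA 113: 13283–13288.
5. Valiant G, Valiant P (2016) Instance optimal learning of discrete distributions. Proc. STOC.
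6. Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann Statist 47: 857–883.
7. Raghunathan A, Valiant G, Zou J (2017) Estimating the unseen from multiple populations. Proc. ICML.
8. Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
9. Eriksson E (2026) The unseen species problem revisited. arXiv:2602.08769.
10. Singh P, Singh P (2026) What fixed-rollout pass@k evaluations can identify. arXiv:2609.09245.
11. Statistical limits and adaptive estimation of pass@$N$ (2026). arXiv:2612.08876.
12. Faith DP (1992) Conservation evaluation and phylogenetic diversity. Biol Conserv 61: 1–10.
13. Maurer A (2022) Concentration of the missing mass in metric spaces. arXiv:2206.02012.
14. Chao A, Chiu CH, Hsieh TC, Davis T, Nipperess DA, Faith DP (2015) Rarefaction and extrapolation of phylogenetic diversity. Methods Ecol Evol 6: 380–388.
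15. Hill MO (1973) Diversity and evenness: a unifying notation and its consequences. Ecology 54: 427–432.
16. Moitra A, Saks M (2013) A polynomial time algorithm for lossy population recovery. Proc. FOCS.
17. Polyanskiy Y, Suresh AT, Wu Y (2017) Sample complexity of population recovery. Proc. COLT.
18. Stein EM (1993) Harmonic Analysis. Princeton University Press.
19. Madiman M, Barron A (2007) Generalized entropy power inequalities and monotonicity properties of information. IEEE Trans Inf Theory 53: 2317–2329.
20. Tsybakov AB (2009) Introduction to Nonparametric Estimation. Springer.
21. Efron B, Stein C (1981) The jackknife estimate of variance. Ann Statist 9: 586–596.
22. Aziz H, Brill M, Conitzer V, Elkind E, Freeman R, Walsh T (2017) Justified representation in approval-based committee voting. Soc Choice Welf 48: 461–485.
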